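# A SHORT PROOF OF STABILITY FOR MULTISTAGE STOCHASTIC PROGRAMS WITH LOWER PARTIAL MOMENTS AND THEIR DISTRIBUTIONALLY ROBUST COUNTERPARTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the stability theorems of Jiang, Chen and Hu for multistage programs with linear constraints and lower partial moment (LPM) objectives. As in their work, the recourse is fixed and relatively complete, the stagewise feasible sets are bounded, and suitable moments are finite. A change of variables removes the recourse constraints and produces losses whose growth and local Lipschitz constants do not depend on the decision. The estimates for general perturbations and for ambiguity sets then follow in full from Hölder's inequality. The estimate for nonanticipative approximations follows by taking an expectation, provided that the perturbed problem keeps the original filtration. If it uses its own filtration, one half of that estimate remains true, and we show by an example that the other half fails for every constant independent of the approximation.

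## 1. Introduction

A multistage stochastic program is seldom solved with its true data process, so one needs to know how its optimal value reacts to a change of that process. The difficulty is that the data enter the constraints. A policy that is feasible for one process need not be feasible for another.

In the risk-neutral case, Heitsch, Römisch and Strugarek [4] bounded the change of the optimal value by an $L_r$-distance plus a distance between filtrations. Küchler [7] dispensed with the second term for nonanticipative approximations, assuming continuity of the conditional distributions. His main device, the calm modification, repairs an optimal policy by successive projections. It was developed further by Jiang and Chen [5]. Pflug and Pichler [8] obtained estimates in the nested distance. Recently, Yang, Chen and Xu [9] treated a model with state dynamics, under Lipschitz conditions on the conditional distributions.

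In the risk-averse case, Eichhorn and Römisch [2] studied polyhedral risk measures. Jiang, Chen and Hu [6] studied multi-period LPM objectives and stated three theorems. Their Theorem 3.1 concerns nonanticipative approximations, and their Theorem 3.2 concerns general perturbations. Their final result, Theorem 4.1, extends Theorem 3.2 to ambiguity sets. The proofs use two classes of calm modifications, measurable selections, several comparisons between modified optimal solutions, and a truncation argument.

This paper replaces those steps by one deterministic proposition. Firstly, we write every feasible decision as the image of a free variable, and we estimate the loss uniformly in that variable. The problems to be compared then have the same admissible set, so their values can be compared term by term. Secondly, we deduce Theorems 3.2 and 4.1 of [6] at full strength. Finally, we settle their Theorem 3.1, whose validity depends on the information allowed in the perturbed problem. With the original filtration we prove it in full. With the filtration of the approximation and a uniform constant it is false, and we prove the half that survives, together with a sufficient condition for the other half.

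The ingredients are known. Successive projections are taken from [5, 7], and projected decision rules also appear in [3]. Replacing a moving constraint set by a Lipschitz parametrization is a classical idea of control theory [1, Chapter 9]. Lemma 2.1 is due to Yen [10], and we include a proof. The interpolation in Proposition 3 is standard. The simplification comes from applying the projections once, to the whole problem, rather than to individual optimal solutions.

Random objects are written in boldface. We put $\xi^t=(\xi_1,\dots,\xi_t)$ and use the same convention for other sequences. With Euclidean norms on the blocks, we let
$$\|\xi^t\|=\max_{i\le t}\|\xi_i\|,\qquad w(\xi^t)=\max\{1,\|\xi^t\|\}.$$
The notation $a\lesssim b$ means $a\le Kb$, where $K$ depends only on the deterministic data of the model, and never on a process, a law or a decision.

Section 2 introduces the models and removes their recourse constraints. Section 3 treats perturbations of the process, and Section 4 perturbations of the ambiguity sets. Section 5 concludes. The three theorems carry the same numbers as their counterparts in [6].

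## 2. Models and preliminaries

### 2.1. Models

Fix $T\ge2$, $p\ge1$, a nonempty compact set $X_1\subseteq\mathbb R^n$ and a vector $c_1\in\mathbb R^n$. For $t=2,\dots,T$ and $\xi_t\in\mathbb R^s$, the feasible set and the loss at stage $t$ are
$$
\begin{aligned}
X_t(x_{t-1},\xi_t)&=\{x_t\in\mathbb R^n: A_{t,0}x_t\le h_t(\xi_t)-A_{t,1}(\xi_t)x_{t-1}\},\\
\ell_t(x_t,\xi_t)&=\big(\langle c_t(\xi_t),x_t\rangle-\eta_t\big)_+^p .
\end{aligned}\tag{1}
$$
The matrix $A_{t,0}$ and the target $\eta_t$ are fixed. Each map $\Upsilon\in\{c_t,h_t,A_{t,1}\}$ is affine, so
$$\|\Upsilon(\xi_t)\|\lesssim\max\{1,\|\xi_t\|\},\qquad \|\Upsilon(\xi_t)-\Upsilon(\tilde\xi_t)\|\lesssim\|\xi_t-\tilde\xi_t\|.\tag{2}$$
We call $x^t$ *feasible along* $\xi^t$ if $x_1\in X_1$ and $x_k\in X_k(x_{k-1},\xi_k)$ for $2\le k\le t$.

All processes and laws under comparison live on Borel sets $\Xi^t\subseteq\mathbb R^{st}$ of histories. Here $\Xi^1$ is a single point, and $\xi^t\in\Xi^t$ implies $\xi^{t-1}\in\Xi^{t-1}$. In [6] these sets are the supports of the original process, but larger sets are allowed here.

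For a process $\boldsymbol\xi$ adapted to a filtration $\mathcal G=(\mathcal G_t)$ with $\mathcal G_1$ trivial, the risk-averse model is
$$v_{\mathcal G}(\boldsymbol\xi)=\inf_{\boldsymbol x}\Big\{\langle c_1,x_1\rangle+\sum_{t=2}^T\mathbb E\,\ell_t(\boldsymbol x_t,\boldsymbol\xi_t)\Big\},\tag{3}$$
where $\boldsymbol x$ is $\mathcal G$-adapted and almost surely feasible along $\boldsymbol\xi$. We write $v(\boldsymbol\xi)$ when $\mathcal G_t=\sigma(\boldsymbol\xi^t)$.

A *rule* $g$ consists of a point $g_1\in X_1$ and Borel maps $g_t:\Xi^t\to\mathbb R^n$ for $t\ge2$. Let $\mathcal P=(\mathcal P^2,\dots,\mathcal P^T)$, where $\mathcal P^t$ is a nonempty set of probability measures on $\Xi^t$. The distributionally robust model is
$$\nu(\mathcal P)=\inf_{g}\Big\{\langle c_1,g_1\rangle+\sum_{t=2}^T\sup_{P\in\mathcal P^t}\mathbb E_P\,\ell_t(g_t(\xi^t),\xi_t)\Big\},\tag{4}$$
where the decisions of the rule $g$ are feasible along every $\xi^t\in\Xi^t$, for every $t$. One may instead require this only $P$-almost surely for each $P\in\mathcal P^t$. Corollary 1 below shows that the value is the same.

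### 2.2. Preliminaries

The following two assumptions are in force throughout.

**Assumption 2.1** (relatively complete recourse). If $t\ge2$, $\xi^t\in\Xi^t$ and $x^{t-1}$ is feasible along $\xi^{t-1}$, then $X_t(x_{t-1},\xi_t)\neq\emptyset$.

**Assumption 2.2.** For $t=2,\dots,T$, the origin is an interior point of the convex hull of the rows of $A_{t,0}$.

The second is Assumption 2.2 of [6]. The wording of the first is missing from the copy of [6] available to us, so we state the property for which it is invoked in [6, Remark 1]. Its almost sure form would also suffice; see Remark 1 below.

**Lemma 2.1.** *Let $A\in\mathbb R^{m\times n}$, and let $\mathcal B=A\mathbb R^n+\mathbb R^m_+$ be the set of $b$ for which $\{y:Ay\le b\}$ is nonempty. The Euclidean projection $\pi(z,b)$ of $z$ onto this polyhedron is Lipschitz continuous on $\mathbb R^n\times\mathcal B$.*

*Proof.* A point $y$ with $Ay\le b$ equals $\pi(z,b)$ if and only if $z-y$ is a nonnegative combination of the rows of $A$ active at $y$. By Carathéodory's theorem for cones, the rows used can be taken linearly independent. Let $I$ be their index set. Solving $A_Iy=b_I$ gives
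$$y=z-A_I^\top\lambda,\qquad \lambda=(A_IA_I^\top)^{-1}(A_Iz-b_I),$$
with $y=z$ if $I$ is empty.

For fixed $I$, both expressions are linear in $(z,b)$. Hence the conditions $\lambda\ge0$ and $Ay\le b$ define a closed polyhedron of pairs $(z,b)$ on which $\pi$ is linear. These finitely many polyhedra cover the convex set $\mathbb R^n\times\mathcal B$. Every segment in this set splits into finitely many subsegments, each contained in one polyhedron. The largest norm of the linear maps is therefore a Lipschitz constant. ∎

Let $\pi_t$ be this projection for the matrix $A_{t,0}$. For $\xi^t\in\Xi^t$, $z_1\in X_1$ and *arbitrary* $z_2,\dots,z_t\in\mathbb R^n$, define
$$y_1=z_1,\qquad b_k=h_k(\xi_k)-A_{k,1}(\xi_k)y_{k-1},\qquad y_k=\pi_k(z_k,b_k)\quad(2\le k\le t),\tag{5}$$
and put
$$L_t(z^t,\xi^t)=\ell_t(y_t,\xi_t).$$
By Assumption 2.1 the recursion is well defined, and by Lemma 2.1 it is continuous in $(z^t,\xi^t)$. Its output $y^t$ is always feasible along $\xi^t$, and $y^t=z^t$ whenever $z^t$ is already feasible.

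**Proposition 1.** *Under Assumptions 2.1 and 2.2, there is a constant $C>0$, depending only on the deterministic data, such that for all $t\ge2$, all $z^t$ as above and all $\xi^t,\tilde\xi^t\in\Xi^t$,*
$$0\le L_t(z^t,\xi^t)\le C\,w(\xi^t)^{pt},\tag{6}$$
$$|L_t(z^t,\xi^t)-L_t(z^t,\tilde\xi^t)|\le C\max\{1,\|\xi^t\|,\|\tilde\xi^t\|\}^{pt-1}\|\xi^t-\tilde\xi^t\|.\tag{7}$$

*Proof.* Put $M=\max\{1,\|\xi^t\|,\|\tilde\xi^t\|\}$ and $\delta=\|\xi^t-\tilde\xi^t\|$. Run (5) along both histories with the same $z^t$, and mark the second run by tildes.

By Assumption 2.2, the convex hull of the rows of $A_{k,0}$ contains a closed ball of some radius $r>0$ about the origin. Hence, by (2),
$$r\|y_k\|\le\max_i(A_{k,0}y_k)_i\le\|b_k\|\lesssim M(1+\|y_{k-1}\|).$$
Since $X_1$ is bounded, induction gives $\|y_k\|\lesssim M^{k-1}$, and likewise $\|\tilde y_k\|\lesssim M^{k-1}$. Lemma 2.1 and (2) now give
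$$\|y_k-\tilde y_k\|\lesssim\|b_k-\tilde b_k\|\lesssim M\|y_{k-1}-\tilde y_{k-1}\|+M^{k-2}\delta .$$
Since $y_1=\tilde y_1$, it follows that $\|y_k-\tilde y_k\|\lesssim M^{k-2}\delta$.

Thus $a=\langle c_t(\xi_t),y_t\rangle-\eta_t$ and its analogue $\tilde a$ satisfy
$$|a|,|\tilde a|\lesssim M^t,\qquad |a-\tilde a|\lesssim M^{t-1}\delta .$$
The first bound, taken with $\tilde\xi^t=\xi^t$, proves (6). The inequality $|a_+^p-\tilde a_+^p|\le p\max\{|a|,|\tilde a|\}^{p-1}|a-\tilde a|$ proves (7). ∎

For a rule $g$, write $L_t^g(\xi^t)=L_t\big((g_1,g_2(\xi^2),\dots,g_t(\xi^t)),\xi^t\big)$.

**Corollary 1.** *Under Assumption 2.1,*
$$v_{\mathcal G}(\boldsymbol\xi)=\inf_{\boldsymbol z}J(\boldsymbol z,\boldsymbol\xi),\qquad J(\boldsymbol z,\boldsymbol\xi):=\langle c_1,z_1\rangle+\sum_{t=2}^T\mathbb E\,L_t(\boldsymbol z^t,\boldsymbol\xi^t),\tag{8}$$
$$\nu(\mathcal P)=\inf_g\Big\{\langle c_1,g_1\rangle+\sum_{t=2}^T\sup_{P\in\mathcal P^t}\mathbb E_PL_t^g\Big\}.\tag{9}$$
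*Here $\boldsymbol z$ ranges over all $\mathcal G$-adapted processes with $z_1\in X_1$, and $g$ over all rules. Moreover, $v(\boldsymbol\xi)=\nu(\mathcal P)$ when each $\mathcal P^t$ consists of the law of $\boldsymbol\xi^t$ alone.*

*Proof.* The recursion (5) is continuous and uses no future data. It therefore sends every adapted process, or rule, to a feasible one. It also leaves the decisions unchanged along every history on which they are feasible. This proves (8) and (9), under either convention for feasibility. The last assertion holds because a $\sigma(\boldsymbol\xi^t)$-measurable vector is a Borel function of $\boldsymbol\xi^t$. ∎

**Remark 1.** Assumption 2.1 says exactly that (5) can be run for every $z^t$. The cones $\mathcal B$ are closed and the projections are continuous, so, by induction on $t$, the histories with this property form a closed set. If relatively complete recourse holds almost surely for a process, it therefore holds on the whole support of that process.

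## 3. Stability of model (3)

We use (7) for approximations of the process, and (6) for general perturbations.

### 3.1. Stability under an approximation of the process

An *approximation* of $\boldsymbol\xi$ in the sense of [6, 7] is a process $\tilde{\boldsymbol\xi}$ with values in $\Xi^T$ and a finite moment of order $pT$, such that $\tilde{\boldsymbol\xi}_t=f_t(\boldsymbol\xi^t)$ for Borel maps $f_t$. Let $\mathcal F_t=\sigma(\boldsymbol\xi^t)$ and
$$\Delta(\boldsymbol\xi,\tilde{\boldsymbol\xi})=\sum_{t=2}^T\mathbb E\Big[\max\{1,\|\boldsymbol\xi^t\|,\|\tilde{\boldsymbol\xi}^t\|\}^{pt-1}\|\boldsymbol\xi^t-\tilde{\boldsymbol\xi}^t\|\Big].$$

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. If $\boldsymbol\xi$ and $\tilde{\boldsymbol\xi}$ have finite moments of order $pT$ and are both adapted to $\mathcal G$, then*
$$|v_{\mathcal G}(\boldsymbol\xi)-v_{\mathcal G}(\tilde{\boldsymbol\xi})|\le C\Delta(\boldsymbol\xi,\tilde{\boldsymbol\xi}).$$
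*In particular, every approximation $\tilde{\boldsymbol\xi}$ of $\boldsymbol\xi$ satisfies*
$$|v(\boldsymbol\xi)-v_{\mathcal F}(\tilde{\boldsymbol\xi})|\le C\Delta(\boldsymbol\xi,\tilde{\boldsymbol\xi}),\qquad v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})\le C\Delta(\boldsymbol\xi,\tilde{\boldsymbol\xi}).\tag{10}$$

*Proof.* The values are finite by (6). By (7), $|J(\boldsymbol z,\boldsymbol\xi)-J(\boldsymbol z,\tilde{\boldsymbol\xi})|\le C\Delta(\boldsymbol\xi,\tilde{\boldsymbol\xi})$ for every $\boldsymbol z$. Take infima in (8). An approximation is $\mathcal F$-adapted, so we may choose $\mathcal G=\mathcal F$, and we have $v_{\mathcal F}(\tilde{\boldsymbol\xi})\le v(\tilde{\boldsymbol\xi})$. ∎

**Remark 2.** Theorem 3.1 of [6] bounds the absolute difference of the two optimal values by $H\Delta(\boldsymbol\xi,\tilde{\boldsymbol\xi})$. It can be read in three ways.

(i) If the perturbed decisions are $\mathcal F$-adapted, it is the first inequality in (10).

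(ii) If $H$ may depend on $\tilde{\boldsymbol\xi}$, it holds trivially with either filtration. Indeed, the values are finite, and $\Delta=0$ forces $\tilde{\boldsymbol\xi}=\boldsymbol\xi$ almost surely.

(iii) If the perturbed decisions are adapted to $\tilde{\boldsymbol\xi}$ and $H$ is independent of $\tilde{\boldsymbol\xi}$, as the notation and constants of [6] suggest, it is false.

The next example proves (iii). Its mechanism, a small change of the data that destroys information, is familiar from [4, 7].

**Example 1.** Let $T=3$, $n=s=1$ and $p\ge1$. Take $X_1=\{0\}$, $X_2=[-1,1]$ and $X_3(x_2,\xi_3)=\{x_2\}$. The last two sets have the form (1) with $A_{2,0}=A_{3,0}=(1,-1)^\top$ and are never empty, so both assumptions hold. Let $c_1=c_2=\eta_2=0$, $c_3(\xi_3)=-\xi_3$ and $\eta_3=-1$. The objective is then $\mathbb E(1-\boldsymbol\xi_3\boldsymbol x_2)_+^p$.

For $\boldsymbol u$ uniform on $[-1,1]$ and $0<\varepsilon<1$, put
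$$\boldsymbol\xi=(0,\boldsymbol u,\operatorname{sgn}\boldsymbol u),\qquad\tilde{\boldsymbol\xi}=(0,\boldsymbol u\,1_{\{|\boldsymbol u|>\varepsilon\}},\operatorname{sgn}\boldsymbol u).$$
The support of $\boldsymbol\xi$ contains $(0,0,\pm1)$, so the map defining $\tilde{\boldsymbol\xi}$ sends this support into itself. Thus $\tilde{\boldsymbol\xi}$ is an approximation.

The choice $\boldsymbol x_2=\operatorname{sgn}\boldsymbol u$ gives $v(\boldsymbol\xi)=0$. A decision based on $\tilde{\boldsymbol\xi}^2$ equals a constant $a\in[-1,1]$ on $\{|\boldsymbol u|\le\varepsilon\}$. By convexity, its cost is at least
$$\tfrac{\varepsilon}{2}\big((1-a)^p+(1+a)^p\big)\ge\varepsilon .$$
Hence $v(\tilde{\boldsymbol\xi})-v(\boldsymbol\xi)\ge\varepsilon$, whereas $\Delta(\boldsymbol\xi,\tilde{\boldsymbol\xi})=2\,\mathbb E\big[|\boldsymbol u|1_{\{|\boldsymbol u|\le\varepsilon\}}\big]=\varepsilon^2$. No constant works for all $\varepsilon$, although the model and $\boldsymbol\xi$ are fixed.

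In this example no policy adapted to $\tilde{\boldsymbol\xi}$ is uniformly close to the optimal one. So the class II calm modification of [6] cannot both satisfy Proposition 3 of that paper and be admissible under reading (iii).

The following proposition records what remains true under that reading, in addition to the second inequality in (10). It is not used later. The conditioning argument in part (i) is the one used for the nested distance in [8].

**Proposition 2.** *Suppose that Assumptions 2.1 and 2.2 hold and that $\boldsymbol\xi$ has a finite moment of order $pT$.*

(i) *Let $\tilde{\boldsymbol\xi}$ be an approximation such that $\boldsymbol\xi^t$ and $\tilde{\boldsymbol\xi}^T$ are conditionally independent given $\tilde{\boldsymbol\xi}^t$, for $2\le t<T$. Then $|v(\boldsymbol\xi)-v(\tilde{\boldsymbol\xi})|\le C\Delta(\boldsymbol\xi,\tilde{\boldsymbol\xi})$.*

(ii) *For any approximations $\tilde{\boldsymbol\xi}^{(j)}$ with $\Delta(\boldsymbol\xi,\tilde{\boldsymbol\xi}^{(j)})\to0$, we have $v(\tilde{\boldsymbol\xi}^{(j)})\to v(\boldsymbol\xi)$.*

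*Proof.* (i) Let $\boldsymbol x$ be $\mathcal F$-adapted and feasible along $\tilde{\boldsymbol\xi}$. The proof of Proposition 1 gives $\|\boldsymbol x_t\|\lesssim w(\tilde{\boldsymbol\xi}^t)^{t-1}$, so all terms in (1) are integrable. By hypothesis, $\bar{\boldsymbol x}_t=\mathbb E[\boldsymbol x_t\mid\tilde{\boldsymbol\xi}^T]$ has a $\sigma(\tilde{\boldsymbol\xi}^t)$-measurable version. The process $\bar{\boldsymbol x}$ is feasible by linearity, and by Jensen's inequality it costs no more than $\boldsymbol x$. Hence $v(\tilde{\boldsymbol\xi})=v_{\mathcal F}(\tilde{\boldsymbol\xi})$, and (10) applies.

(ii) By (10), $\liminf_j v(\tilde{\boldsymbol\xi}^{(j)})\ge v(\boldsymbol\xi)$. Also, $\tilde{\boldsymbol\xi}^{(j)}\to\boldsymbol\xi$ in probability. For a continuous rule $g$, (6)–(8) and dominated convergence give
$$v(\tilde{\boldsymbol\xi}^{(j)})\le J\big(g(\tilde{\boldsymbol\xi}^{(j)}),\boldsymbol\xi\big)+C\Delta(\boldsymbol\xi,\tilde{\boldsymbol\xi}^{(j)})\longrightarrow J\big(g(\boldsymbol\xi),\boldsymbol\xi\big).$$
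By Lusin's theorem, every rule is an almost sure limit of continuous rules under the law of $\boldsymbol\xi$. By (6) and dominated convergence again, the infimum of $J(g(\boldsymbol\xi),\boldsymbol\xi)$ over continuous rules is $v(\boldsymbol\xi)$. ∎

### 3.2. Stability under a general perturbation

For probability measures $P,Q$ on $\Xi^t$, let $\mathbb D_{TV}(P,Q)=|P-Q|(\Xi^t)$ be the total variation metric. The Fortet–Mourier metric $\zeta_q(P,Q)$ is the supremum of $|\mathbb E_P\varphi-\mathbb E_Q\varphi|$ over all $\varphi$ satisfying
$$|\varphi(a)-\varphi(b)|\le\max\{w(a),w(b)\}^{q-1}\|a-b\|\qquad(a,b\in\Xi^t).$$
With $q=pt+1$, the discrepancy used in [6] is
$$\mathbb D_t(P,Q)=\mathbb D_{TV}(P,Q)^{1/q}\Big(\zeta_1(P,Q)+q\,\zeta_q(P,Q)+2\,\mathbb E_P\|\xi^t\|+2\,\mathbb E_P\|\xi^t\|^q+1\Big).\tag{11}$$

**Proposition 3.** *Suppose that Assumptions 2.1 and 2.2 hold and that $P,Q$ have finite moments of order $q=pt+1$. Then every rule $g$ satisfies*
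$$|\mathbb E_PL_t^g-\mathbb E_QL_t^g|\le2C\,\mathbb D_t(P,Q).$$

*Proof.* By (6), Hölder's inequality and $|P-Q|\le P+Q$,
$$|\mathbb E_PL_t^g-\mathbb E_QL_t^g|\le C\int w^{q-1}\,d|P-Q|\le C\,\mathbb D_{TV}(P,Q)^{1/q}\big(\mathbb E_Pw^q+\mathbb E_Qw^q\big)^{1-1/q}.$$
The exponent $1-1/q$ may be dropped, because $w\ge1$. By the mean value theorem, $w^q/q$ is an admissible function for $\zeta_q$. Therefore
$$\mathbb E_Pw^q+\mathbb E_Qw^q\le2\,\mathbb E_Pw^q+q\,\zeta_q(P,Q)\le2+2\,\mathbb E_P\|\xi^t\|^q+q\,\zeta_q(P,Q).$$
This is at most twice the bracket in (11). ∎

In the next theorem each process has its own filtration, and no relation between the filtrations is assumed.

**Theorem 3.2.** *Suppose that Assumptions 2.1 and 2.2 hold and that $\boldsymbol\xi$ has a finite moment of order $pT+1$. Let $\hat{\boldsymbol\xi}$ be any process with values in $\Xi^T$, and let $P^t$ and $Q^t$ be the laws of $\boldsymbol\xi^t$ and $\hat{\boldsymbol\xi}^t$. Then*
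$$|v(\boldsymbol\xi)-v(\hat{\boldsymbol\xi})|\le2C\sum_{t=2}^T\mathbb D_t(P^t,Q^t).$$

*Proof.* If $\hat{\boldsymbol\xi}$ has no finite moment of order $pT+1$, the last summand is infinite. Otherwise, both values are infima of the form (9) over the same set of rules. By Proposition 3, their objectives differ by at most the stated amount for every rule. ∎

## 4. Stability of model (4)

Let $\mathcal Q=(\mathcal Q^2,\dots,\mathcal Q^T)$ be a second family of nonempty ambiguity sets. As in [6], put
$$\mathbb H_t(\mathcal P^t,\mathcal Q^t)=\max\Big\{\sup_{P\in\mathcal P^t}\inf_{Q\in\mathcal Q^t}\mathbb D_t(P,Q),\ \sup_{Q\in\mathcal Q^t}\inf_{P\in\mathcal P^t}\mathbb D_t(Q,P)\Big\}.$$

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold and that, for $t=2,\dots,T$,*
$$\sup_{P\in\mathcal P^t}\mathbb E_P\|\xi^t\|^{pt+1}<\infty,\qquad\mathbb E_Q\|\xi^t\|^{pt+1}<\infty\quad\text{for every }Q\in\mathcal Q^t.$$
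*Then, with the constant $C$ of Proposition 1,*
$$|\nu(\mathcal P)-\nu(\mathcal Q)|\le2C\sum_{t=2}^T\mathbb H_t(\mathcal P^t,\mathcal Q^t).$$

*Proof.* Fix a rule $g$. For $P\in\mathcal P^t$ and $Q\in\mathcal Q^t$, Proposition 3 gives
$$\mathbb E_PL_t^g\le\sup_{Q'\in\mathcal Q^t}\mathbb E_{Q'}L_t^g+2C\,\mathbb D_t(P,Q).$$
Take the infimum over $Q$ and then the supremum over $P$. Sum over $t$, add $\langle c_1,g_1\rangle$, and take the infimum over $g$. By (9),
$$\nu(\mathcal P)\le\nu(\mathcal Q)+2C\sum_{t=2}^T\mathbb H_t(\mathcal P^t,\mathcal Q^t).$$
The same argument applies with $\mathcal P$ and $\mathcal Q$ interchanged. Since $\nu(\mathcal P)$ is finite by (6), the two inequalities give the assertion. ∎

**Remark 3.** The discrepancy $\mathbb D_t$ is not symmetric, but the left side of Proposition 3 is. Theorem 4.1 therefore holds for either order of the arguments of $\mathbb D_t$ in each term of $\mathbb H_t$. By the first inequality in the proof of Proposition 3, Theorem 4.1 also holds with $\mathbb D_t(P,Q)$ replaced by the smaller quantity $\frac12\int w^{pt}\,d|P-Q|$.

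## 5. Conclusions

Under fixed, relatively complete recourse with bounded stagewise feasible sets, the substitution (5) turns the LPM models into problems without recourse constraints. Given the stated moments, the growth bound (6) yields the estimates of [6] for general perturbations and for ambiguity sets. The Lipschitz bound (7) yields their estimate for approximations when the original filtration is kept. The proofs need no optimal solutions, measurable selection theorem or truncation, and they use no result of [6].

When an approximation carries its own filtration, the one-sided estimate and the convergence of optimal values persist. By Example 1, a two-sided estimate with a uniform constant requires a further hypothesis, such as the one in Proposition 2(i).

## REFERENCES

[1] J.-P. Aubin and H. Frankowska, *Set-Valued Analysis*, Birkhäuser, Boston, 1990.

[2] A. Eichhorn and W. Römisch, Stability of multistage stochastic programs incorporating polyhedral risk measures, *Optimization*, 57 (2008), 295–318.

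[3] V. Guigues and R. Henrion, Joint dynamic probabilistic constraints with projected linear decision rules, arXiv:1601.05238.

[4] H. Heitsch, W. Römisch and C. Strugarek, Stability of multistage stochastic programs, *SIAM J. Optim.*, 17 (2006), 511–525.

[5] J. Jiang and Z. Chen, Quantitative stability of multistage stochastic programs via calm modifications, *Oper. Res. Lett.*, 46 (2018), 543–547.

[6] J. Jiang, Z. Chen and H. Hu, Stability of a class of risk-averse multistage stochastic programs and their distributionally robust counterparts, *J. Ind. Manag. Optim.*, 17 (2021).

[7] C. Küchler, On stability of multistage stochastic programs, *SIAM J. Optim.*, 19 (2008), 952–968.

[8] G. C. Pflug and A. Pichler, A distance for multistage stochastic optimization models, *SIAM J. Optim.*, 22 (2012), 1–23.

[9] Z. Yang, Z. Chen and H. Xu, Stability analysis of an integrated multistage stochastic programming and Markov decision process problem, arXiv:2509.22194.

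[10] N. D. Yen, Lipschitz continuity of solutions of variational inequalities with a parametric polyhedral constraint, *Math. Oper. Res.*, 20 (1995), 695–708.
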